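# Probabilistic Time-Window Constraints Without Unfolding Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shields that enforce a time-window specification during reinforcement learning are computed on a product of a Markov decision process (MDP) with a clock. This product is exponential in the bit length of the time bounds. We show that, for specifications that use one clock at a time, a small additive slack removes this cost in every MDP. The slack is polynomial in the number of states, the number of windows and the inverse accuracy, and it does not depend on the time bounds. Specifications that already have this much slack are enforced unchanged. The construction takes polynomial time when the transition probabilities are known, and polynomially many clock-free discounted problems when only interval bounds are known. We also show that polynomial slack is needed: with slack $n^{1-c}$ on $n$ states, approximating the satisfaction probability is PSPACE-hard even for a known MDP.

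## I. Introduction

A robot that learns by trial and error may have to meet deadlines and time windows while it is still learning. A shield [4] provides such guarantees by restricting the learner's actions. Time bounds are often large compared with the control period, so it matters whether the cost of a shield depends on their magnitude or only on their number of digits.

Aksaray et al. [2] enforce Time Window Temporal Logic (TWTL) constraints [3] with a compact automaton, but they guarantee only a temporal relaxation of the task. Lin et al. [1] enforce the original task, given upper and lower bounds on the transition probabilities. Their backward recursion has one layer for each of the $T$ time steps. Robust shields that admit every safe policy have since been constructed for linear temporal logic [5], in which a time window must again be unfolded.

The known complexity results suggest that unfolding is unavoidable. Optimal control with $T$ written in binary, a problem raised in [6], is EXPTIME-complete even for reaching a target by a deadline [7]. Deciding whether a target can be occupied at time $T$ with probability one is PSPACE-complete [8]. Running time proportional to $\log T$ was obtained in [9] under a stability assumption on the dynamics. Reachability in one-clock probabilistic timed automata is solvable in polynomial time [10], but transitions in that model need not consume time.

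This paper determines, up to a polynomial, how much timing slack makes unfolding unnecessary. Let $n$ be the size of the product without the clock, $L$ the number of window endpoints, and $\varepsilon$ the accuracy. The results are as follows.

1. If opening and closing times are at least $w=O(n^7L^3/\varepsilon^3)$ steps apart, the satisfaction probabilities and fallback policy of [1] can be replaced, with error $\varepsilon$, by a table of size polynomial in $n$, $L$, $\log T$ and $1/\varepsilon$. Any specification in our class can be separated by moving its endpoints fewer than $2w$ steps (Theorem 2). The dynamics may be periodic, and value iteration need not be monotone or convergent.
2. The table gives a shield with a guarantee in every episode. For a known MDP it also gives a near-optimal policy for the constrained reward problem (Corollaries 1 and 2).
3. With slack $n^{1-c}$, approximation within $n^{-c}$ is PSPACE-hard (Theorem 3). The lower bounds in [7], [8] concern exact values and do not exclude such approximations.

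Thus a window of polynomial width is tractable even when it lies exponentially far in the future. The reason is that value iteration cannot sustain a large, slow oscillation (Theorem 1). The idea of excluding punctual constraints goes back to [11], and that of enlarging timing guards to [12].

## II. Preliminaries: Window Automata

**Definition 1 (Window automaton).** A window automaton $\mathcal A$ over atomic propositions $AP$ is a finite list of stages. Stage $i$ has a finite state set $Q_i$, an initial state, and edges $(q,\sigma,[a,b),d)$, where

- $q\in Q_i$ is the source and $\sigma\subseteq AP$ is a letter;
- $[a,b)$ is the guard, with integers $0\le a<b$ written in binary;
- the destination $d$ is a state of $Q_i$, a later stage, or *accept*.

A stage starts in its initial state with its clock at $0$. The clock increases by one after each letter, and an edge is enabled when the clock lies in its guard. On each letter the agent picks an enabled edge that leaves the current state and carries that letter. If there is none, the run goes to *trash*.

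We write $T_i$ for the largest right endpoint in stage $i$, and $T=\sum_iT_i$.

**Definition 2 (Separation, relaxation).** The positive left endpoints of the guards of a stage are its *openings*, and the right endpoints are its *closings*. Let $L$ be the number of distinct openings plus the number of distinct closings, summed over the stages. The automaton is *$w$-separated* if, within each stage, every opening is at distance at least $w$ from every closing. The *relaxation* $\mathcal A^\tau$ replaces each guard $[a,b)$ by $[\max(a-\tau,0),\,b+\tau)$.

For example, "visit $B$ at some time in $[a,b]$" needs one state, loops with guard $[0,b+1)$, and accepting edges on $B$ with guard $[a,b+1)$. It is $w$-separated if the window contains at least $w$ steps. A concatenation of tasks with deadlines, such as the pick-up and delivery mission of [1], has no openings and is $w$-separated for every $w$.

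Conjunctions and disjunctions of the tasks "hold $x$ for $d$ steps within $[a,b]$" and "keep $x$ true throughout $[a,b]$" fit in one stage. Its state records the progress of each task, so $d$ counts in unary. Edges that advance a hold are enabled inside its window. Edges that tolerate $\neg x$ in a task of the second kind are enabled outside its window. Discarding progress is always allowed, and acceptance is enabled after all windows have ended. Relaxation widens windows of the first kind and shrinks those of the second.

When a window with a positive opening is followed by another stage, we let the agent choose at which completion to move on. TWTL forces the first completion. That convention can also be expressed, but it makes an opening coincide with a closing.

## III. Problem Statement

Consider an MDP $(S,A,\Delta_M,R)$ with labeling $l:S\to2^{AP}$ and rational bounds $\Delta_{min}\le\Delta_M\le\Delta_{max}$. Let $U(s,a)$ be the set of distributions on $S$ that satisfy the bounds at $(s,a)$. The MDP is *known* if the two bounds coincide. After each transition, the automaton reads the label of the new state. A *configuration* consists of a stage, a clock value and a pair $p=(s,q)$. Put $n=|S|\max_i|Q_i|$.

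To treat rewards later, we allow rational costs $\kappa(s,a)\ge0$ with $\min_a\kappa(s,a)=0$ for every $s$. The *payoff* of a run is the indicator of acceptance minus the costs incurred before the run ends. For shielding, $\kappa=0$.

The endpoints cut each stage into *phases* in which the enabled edges are fixed. There are at most $L$ phases. The Bellman operator of a phase is

$$
(\Phi x)(s,q)=\max_{a\in A}\ \min_{P\in U(s,a)}\Big[\sum_{s'}P(s')\,\bar x(q,s')-\kappa(s,a)\Big]. \tag{1}
$$

Here $\bar x(q,s')$ is the maximum of $0$ and the values of the enabled edges from $q$ with letter $l(s')$. An edge to $q'$ has value $x(s',q')$, and an accepting edge has value $1$. An edge to a later stage has an *exit value* in $[0,1]$, the value of starting that stage at $s'$.

Throughout, $\|\cdot\|$ is the maximum norm. The operator $\Phi$ is order-preserving, maps the unit cube into itself, and is *nonexpansive*: $\|\Phi x-\Phi y\|\le\|x-y\|$.

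The optimal worst-case payoff $f$ is obtained by starting from $0$ at clock value $T_i$ and applying (1) backward. For a deterministic automaton and $\kappa=0$, it is the function $f$ of [1].

**Problem 1.** Given the bounds, $\mathcal A$, $\kappa$ and $\varepsilon\in(0,1)$, find a function $\tilde f$ on configurations and a policy $\pi_C$ such that

- $\tilde f\ge f-\varepsilon$ at every configuration;
- from every configuration, the expected payoff of $\pi_C$ is at least $\tilde f$, even if the distributions in $U(s,a)$ are chosen according to the history;
- both are described by a table of size polynomial in the input length and $1/\varepsilon$.

The second requirement implies $\tilde f\le f$.

## IV. Proposed Approach

We compare value iteration with a differential equation, which can then be integrated with exponentially long steps.

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be nonexpansive and map $[0,1]^n$ into itself. Define

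- the *residual* $\rho(x)=\|\Phi x-x\|$;
- the *flow* $\Psi_tx$, the solution at time $t$ of $y'=\Phi y-y$ with $y(0)=x$;
- the *resolvent* $J_\lambda x$, for $\lambda>0$, the unique solution of

$$
u=\frac{1}{1+\lambda}\,x+\frac{\lambda}{1+\lambda}\,\Phi u. \tag{2}
$$

The maps $\Psi_t$ and $J_\lambda$ are nonexpansive and preserve the cube, and they preserve order if $\Phi$ does. For $J_\lambda$ this follows by iterating (2). For $\Psi_t$ it follows from $\Psi_t=\lim_k((1-t/k)I+(t/k)\Phi)^k$ [13, Prop. 3.10]. The residual is nonincreasing along both $\Phi^k$ and $\Psi_t$, and (2) gives $\|J_\lambda x-x\|\le\lambda\rho(x)$.

We use Chernoff's estimate [13, Lemma 3.7] and the Crandall–Liggett estimate [14]. For integers $k\ge0$, they state that

$$
\|\Phi^kx-\Psi_kx\|\le\sqrt k\,\rho(x), \tag{3}
$$

$$
\|J_\lambda^kx-\Psi_{k\lambda}x\|\le2\lambda\sqrt k\,\rho(x). \tag{4}
$$

### A. Absence of Slow Oscillations

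A window of polynomial width gives only a polynomially small residual, so (3) is useless over an exponential horizon. We first remove its dependence on $k$. Put $K=24n^2$.

**Lemma 1.** For $x\in[0,1]^n$, $t>0$ and $h\ge0$, we have $\|\Psi_{t+h}x-\Psi_tx\|\le Kh/t$. In particular, $\rho(\Psi_tx)\le K/t$.

*Proof.* Write $y(t)=\Psi_tx$, $D(t,h)=\|y(t+h)-y(t)\|$ and $N=2n$. Then $D\le1$, and $D$ is nonincreasing in $t$.

Suppose $0<h\le t$. Put $t'=t-h$ and $t_j=t'+jh/N$ for $j=0,\dots,N$. Each norm $D(t_j,h)$ is attained by one of the $N$ signed coordinate functionals. Hence two indices $i<j$ share a functional $\ell$. With $a=t_j-t_i\in[h/N,h]$, exchanging endpoints gives

$$
\begin{aligned}
2D(t,h)&\le \ell\big(y(t_i+h)-y(t_i)\big)+\ell\big(y(t_j+h)-y(t_j)\big)\\
&=\ell\big(y(t_j+h)-y(t_i)\big)+\ell\big(y(t_i+h)-y(t_j)\big)\\
&\le D(t',h+a)+D(t',h-a).
\end{aligned}\tag{5}
$$

Let $c=1/(3N^2)$ and $F(t,h)=2h/(h+ct)$, with $F(0,0)=0$. We claim that $D\le F$. Otherwise, for some $t^*$,

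$$
\mu=\sup\{D(t,h)-F(t,h):0\le t\le t^*,\ h\ge0\}>0 .
$$

Where $D-F>\mu/2$, we have $F<1$ and thus $h<ct$. Uniform continuity of $y$ keeps these values of $h$ away from zero. The supremum is therefore attained at a point with $0<h<ct$.

Apply (5) at this point and put $\sigma=ct'$. Direct calculation gives

$$
\frac{F(t',h+a)+F(t',h-a)}2\le F(t',h)-\frac{2\sigma a^2}{(h+\sigma)^3},
$$

$$
F(t',h)\le F(t,h)+\frac{2ch^2}{(h+\sigma)^2}.
$$

Since $\sigma>(1-c)h>h/2$, we have $\sigma/(h+\sigma)>1/3$. Together with $a\ge h/N$, this makes the subtracted term strictly larger than the added term. Using $D\le F+\mu$ on the right of (5), we get $D(t,h)<F(t,h)+\mu$, a contradiction.

Thus $D(t,h)\le2h/(ct)=Kh/t$. Dividing by $h$ and letting $h\to0$ bounds the residual. ∎

**Theorem 1.** For every $x\in[0,1]^n$,

$$
\sup_{k\ge0}\|\Phi^kx-\Psi_kx\|\le23\,n\sqrt{\rho(x)}. \tag{6}
$$

Consequently, for all integers $k\ge1$ and $h\ge0$,

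$$
\|\Phi^{k+h}x-\Phi^kx\|\le46\,n\sqrt{\rho(x)}+24n^2h/k .
$$

*Proof.* Assume $\rho(x)>0$, and let $h_0=\lfloor K/\rho(x)\rfloor\ge24$. Divide time into blocks of lengths $h_0,h_0,2h_0,4h_0,\dots$. At the start of a block of length $h$, the flow has residual at most $K/h$. For the first block this is the choice of $h_0$. Every later block of length $h$ starts at time $h$, so Lemma 1 applies.

Apply (3) to the flow's vector at the start of the block. By nonexpansiveness, the distance between the two trajectories grows by at most $K/\sqrt h$ within the block. The sum over all blocks is at most $4.42K/\sqrt{h_0}$. Since $h_0\ge\frac{24}{25}K/\rho(x)$, this proves (6). The second claim follows from (6) and Lemma 1. ∎

Both the norm and the dimension matter. A slow rotation of the Euclidean disc has a small residual and oscillates forever. So does a cyclic shift of a tent-shaped vector in high dimension. Even for averaged iterations, the best dimension-free residual bound has order $1/\sqrt k$ [15]. The pigeonhole step in (5) is in the spirit of the classical bounds on periods of maps that are nonexpansive in the maximum norm [16].

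### B. Evaluation of the Satisfaction Probability

Set

$$
\beta=L\lceil2+\log_2T\rceil,\qquad W=\lceil200KL/\varepsilon\rceil^3,\qquad m=\lceil100K\beta^2/\varepsilon\rceil^3,\qquad w=5nW. \tag{7}
$$

Note that $W$ and $w$ do not depend on $T$.

**Alg. 1: Compressed backward recursion**

1. Process the stages from last to first. As exit values, use the estimates already computed for later stages.
2. In each stage, start with $z=0$ at clock value $T_i$ and process the phases from last to first.
3. In a phase of length $H$, apply $z\leftarrow\Phi z$ for $\min(H,W)$ steps, storing each estimate.
4. Cover the rest of the phase, going backward, by blocks of nominal lengths $h=W,W,2W,4W,\dots$. Truncate the last block.
5. In a block with input $z$, put $\lambda=h/m$ and store $u_i=J_\lambda^iz$ for $0\le i\le2m$. When $r$ steps of the block remain, the estimate is $u_{\lceil r/\lambda\rceil}$. The estimate at the earliest time of the block is the next input.

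There are at most $\beta$ blocks in total. For the analysis, define the *reference trajectory* of a stage by the same recursion and the same exit values, but with $\Psi_r$ in place of $J_\lambda^{\lceil r/\lambda\rceil}$.

**Lemma 2.** If $\mathcal A$ is $w$-separated, the reference input $y$ of each block of nominal length $h$ satisfies $\rho(y)\le K/h$.

*Proof.* For every block of a phase except the first, this is Lemma 1. To handle the first block, put $\xi=K/(4nW)$. We claim that the reference input $z$ of each phase satisfies

$$
\begin{cases}\Phi z\ge z-\xi\mathbf 1&\text{if the right end of the phase is a closing,}\\ \Phi z\le z+\xi\mathbf 1&\text{if it is an opening.}\end{cases}\tag{8}
$$

By separation, no endpoint has both types. The last phase ends at a closing and has $z=0$, so (8) holds there.

Each inequality persists through a phase. Indeed, an order-preserving nonexpansive map preserves relations of the form $u\ge v-\xi\mathbf 1$, which proves persistence under $\Phi$. For the flow, the first inequality gives $\Psi_\eta z\ge z-(\eta\xi+o(\eta))\mathbf 1$. Apply $\Psi_t$ and let $\eta\to0$ to obtain $\Phi\Psi_tz-\Psi_tz\ge-\xi\mathbf 1$. The second inequality is symmetric.

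Now let $z'$ be the output of the phase, at its left end. If the two ends have the same type, $z'$ satisfies the inequality of that type by persistence. If their types differ, the phase has length at least $5nW$. The flow has then run for time at least $4nW$, so $\rho(z')\le\xi$ by Lemma 1, and both inequalities hold.

Let $\Phi'$ be the operator of the phase to the left. Across a closing, that phase has more enabled edges, so $\Phi'\ge\Phi$. Across an opening, $\Phi'\le\Phi$. Hence $z'$ satisfies (8) for $\Phi'$, and the claim follows by induction.

Finally, let $d_k=\Phi^{k+1}z-\Phi^kz$. In the closing case, $d_k(p)\ge-\xi$, so $|d_k(p)|\le d_k(p)+2\xi$. Summing over $k<W$ and over the coordinates gives

$$
\sum_{k<W}\|d_k\|\le n+2n\xi W.
$$

The opening case gives the same bound. The norms $\|d_k\|$ are nonincreasing, so $\rho(\Phi^Wz)\le n/W+2n\xi\le K/W$. ∎

**Lemma 3.** If $\mathcal A$ is $w$-separated, every estimate of Alg. 1 is within $e=3K\beta/\sqrt m$ of the reference trajectory and within $e+5KL/\sqrt W$ of $f$. Moreover, in each block,

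$$
\|u_i-u_j\|\le2e+|i-j|K/m. \tag{9}
$$

*Proof.* Let $y$ be the reference input of a block and let $i=\lceil r/\lambda\rceil\le m$. By (4), Lemma 2 and $|i\lambda-r|\le\lambda$,

$$
\|J_\lambda^iy-\Psi_ry\|\le(2\sqrt m+1)\lambda K/h\le3K/\sqrt m .
$$

All maps involved are nonexpansive, so these errors add over the blocks. This proves the first bound.

By Theorem 1 and Lemma 2, replacing value iteration by the flow adds an error of at most $23n\sqrt{K/W}\le5K/\sqrt W$ in each phase. The exact values of a stage are 1-Lipschitz in its exit values, so both kinds of error also add over the stages. This proves the second bound.

Finally, $\|u_i-J_\lambda^iy\|\le e$ and $\|J_\lambda^{i+1}y-J_\lambda^iy\|\le\lambda\rho(y)\le K/m$ for every $i$. These inequalities give (9). ∎

### C. The Fallback Policy

Acting greedily on approximate values could lose the approximation error at each of the $T$ steps. We avoid this by indexing the table with a random counter, a form of maturity randomization [17]. The counter is synchronized with the true clock once per block.

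**Definition 3 (Policy $\pi_C$).** At times covered by Step 3 of Alg. 1, choose the action and the edge that attain (1) for the estimate at the next clock value. On entering a block, or starting inside one, with $r$ steps of it remaining, set

$$
\theta=(1/m+1/h)^{1/3},\qquad b=\lceil\theta m\rceil,\qquad I=\lceil r/\lambda\rceil+b .
$$

Before each step, toss a coin with heads probability $1/(1+\lambda)$ until tails appears, decreasing $I$ by one for each head. Then choose the action and the edge that attain (1) for $u_I$. If $I$ reaches $0$, abandon the task and use zero-cost actions.

Since $1/m\le\theta\le1$, we have $b\le\min(m,2\theta m)$. In particular, $I\le2m$.

**Lemma 4.** If $\mathcal A$ is $w$-separated, the expected payoff of $\pi_C$ from any configuration is at least the estimate of Alg. 1 minus $0.4\varepsilon$.

*Proof.* At times covered by Step 3, the current estimate minus the accumulated cost is a submartingale. It therefore suffices to bound the expected loss in each block.

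Let $Y$ be $u_I(p)$ minus the accumulated cost. When the run leaves the stage, replace $u_I(p)$ by the value of the edge taken, or by $0$ for trash, and stop. Stop also if $I=0$. By (2),

$$
u_I=\frac1{1+\lambda}u_{I-1}+\frac\lambda{1+\lambda}\Phi u_I .
$$

Thus $Y$ is a submartingale over coin tosses and moves, for every admissible choice of transition probabilities.

Extend the coin tosses to all $r$ steps, even if the process stops. The total number $Z$ of heads has mean $r/\lambda$ and variance

$$
r(1+\lambda)/\lambda^2\le m^2/h+m=m^2\theta^3 .
$$

By Chebyshev's inequality, $|Z-r/\lambda|<b$ except with probability $\theta$. On this event the counter stays positive and, if the run is still in the stage, ends in $\{1,\dots,2b\}$.

The estimate at the end of the block is $u_0$. By (9), passing from the final $u_I$ to $u_0$ loses at most $2e+2bK/m$. Adding $b$ to the initial index loses at most $2e+bK/m$. The exceptional event contributes at most $\theta$. The expected loss in the block is therefore at most $4e+7K\theta$.

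Each block is visited at most once. Within a phase, $\sum h^{-1/3}\le6W^{-1/3}$, so the values of $\theta$ sum to at most $\beta m^{-1/3}+6LW^{-1/3}$. By (7), the total loss is at most

$$
19K\beta^2m^{-1/3}+42KLW^{-1/3}\le0.4\varepsilon. \qquad ∎
$$

**Theorem 2.** Let $w=O(n^7L^3/\varepsilon^3)$ be given by (7).

(a) For every MDP with interval bounds and every $w$-separated window automaton, Problem 1 can be solved with at most $LW$ applications of (1) and $2m\beta$ discounted problems of the form (2). For a known MDP, the running time is polynomial in the input length and $1/\varepsilon$.

(b) For an arbitrary window automaton $\mathcal A$, the same holds with $T+2wL$ in place of $T$, when the payoff of $\pi_C$ is measured in $\mathcal A^{2w}$. The benchmark $f$ is still that of $\mathcal A$.

*Proof.* (a) Let $\tilde f$ be the estimate of Alg. 1 minus $\varepsilon/2$. The error in Lemma 3 is at most $0.4\varepsilon$, so $\tilde f\ge f-\varepsilon$. Lemma 4 gives the guarantee for $\pi_C$.

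To bound bit lengths, round the exit values and the input of each call down to a dyadic grid. Rounding down preserves the submartingale inequalities. By nonexpansiveness, it changes each error term by at most a constant times the mesh times the number of calls. An inverse-polynomial mesh keeps the total change below $0.1\varepsilon$.

For a known MDP, the solution of (2) is the least $u$ satisfying $(1+\lambda)u\ge x+\lambda\Phi u$. With auxiliary variables for the maxima $\bar u(q,s')$, this is a linear program of polynomial size. With interval bounds, fixing optimal actions, edges and vertices of $U(s,a)$ turns (2) into a nonsingular linear system. The stored solutions therefore have polynomial bit length in that case too.

(b) Round each left endpoint down to a multiple of $2w$, and each right endpoint up to an odd multiple of $w$. The resulting automaton is $w$-separated, and $L$ does not increase. Its guards contain those of $\mathcal A$, so its value is at least $f$. They are contained in those of $\mathcal A^{2w}$, so its accepting runs are accepting there. Now apply (a). ∎

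With interval bounds, (2) is a discounted robust control problem on $n$ states with no clock. We use its solution as a subroutine and do not claim a polynomial-time algorithm for it.

### D. Reinforcement Learning and Reward Optimization

We now use $\tilde f$ in the one-shot pruning rule of [1], with $\kappa=0$ and a desired probability $Pr_{des}>0$. Call an edge *safe* if it leads to acceptance or to a configuration with $\tilde f\ge Pr_{des}$. Allow an action $a$ if every $s'$ with $\Delta_{max}(s,a,s')>0$ has an enabled safe edge, and follow such an edge after the transition. If no action is allowed, follow $\pi_C$ for the rest of the task.

**Corollary 1.** Suppose that $\mathcal A$ is $w$-separated and $f\ge Pr_{des}+\varepsilon$ at every initial configuration. For any learner that uses this shield, each episode is accepted with probability at least $Pr_{des}$, conditionally on all earlier episodes. The shield allows every action that the rule based on $f$ allows at threshold $Pr_{des}+\varepsilon$.

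*Proof.* The argument is that of [1, Theorem 1]. Before the switch to $\pi_C$, the run avoids trash and visits only configurations with $\tilde f\ge Pr_{des}$. Within $T$ steps it is accepted or it switches. After a switch, its conditional probability of acceptance is at least $Pr_{des}$ by Theorem 2. The last claim follows from $\tilde f\ge f-\varepsilon$. ∎

Next, let $R\in[0,1]$, and consider the normalized reward $(1-\gamma)E\sum_{t\ge0}\gamma^tR(s_t,a_t)$, with $\gamma\in(0,1)$ written in binary. The task is executed once from a given initial configuration.

**Corollary 2.** Suppose that the MDP and its rewards are known, and that some policy satisfies $\mathcal A$ with probability at least $Pr_{des}+\zeta$, where $\zeta>0$. In time polynomial in the input length, $1/\varepsilon$ and $1/\zeta$, one can compute a policy such that

- it satisfies $\mathcal A^\tau$ with probability at least $Pr_{des}$, where $\tau=\mathrm{poly}(n,L,1/\varepsilon,1/\zeta)$;
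- its reward is at most $\varepsilon$ below that of every policy that satisfies $\mathcal A$ with probability at least $Pr_{des}$.

If $\mathcal A$ is $\tau$-separated, no relaxation is needed.

*Proof.* Choose a small $\eta$ with $1/\eta$ an integer, and put $\alpha=1-\gamma$ and $\eta'=\max(\eta,\alpha)$. Add to the state a counter $j_t$ that starts at $0$ and increases with probability $\alpha/\eta'$ at each step. The weight $\omega_t=(1-\eta')^{j_t}$ has mean $\gamma^t$ and variance

$$
(1-\alpha(2-\eta'))^t-\gamma^{2t}\le t\alpha\eta\,\gamma^{t-1}.
$$

Hence $\alpha\sum_tE|\omega_t-\gamma^t|\le3\sqrt\eta$. Stop the counter and the rewards at level $\lceil\eta^{-1}\ln(1/\eta)\rceil$, which discards expected normalized weight at most $\eta$. For every policy, the total of the rewards $\alpha\omega_tR$ is then within $4\sqrt\eta$ of the original objective in expectation.

Let $V\in[0,1]$ be the optimal unconstrained total reward in the extended MDP, computed by linear programming. Let $\kappa(s,a)$ be $V(s)$ minus the immediate reward and the expected next value of $V$. These costs are nonnegative and have minimum zero at each state. By telescoping, the expected total reward is $V(s_0)$ minus the expected total cost, so that cost lies in $[0,1]$. After the task ends, use zero-cost actions.

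For each $\nu\in\{\eta,2\eta,\dots,1\}$, apply Theorem 2 with accuracy $\eta$ and costs $\kappa(1-\nu)/\nu$. Let a feasible comparison policy have acceptance probability $p^*$ and cost $c^*$. For every $\nu\in[0,1]$, some computed policy has probability $p$ and cost $c$ with

$$
\nu(p-p^*)+(1-\nu)(c^*-c)\ge-5\eta .
$$

By the minimax theorem, some mixture of the computed policies has $p\ge p^*-5\eta$ and $c\le c^*+5\eta$. Mix in the policy for $\nu=1$ with weight $12\eta/\zeta$. This gives $p\ge Pr_{des}+\eta$ and adds at most $12\eta/\zeta$ to the cost.

Within a block, each computed policy induces a time-homogeneous Markov chain on product states and counter values. Repeated squaring therefore evaluates its probability and cost within $\eta/2$ in polynomial time. A linear program then finds the mixture of least estimated cost among those with estimated probability at least $Pr_{des}+\eta/2$. Taking $\eta$ to be a small constant times $\min(\varepsilon^2,\varepsilon\zeta)$ completes the proof. ∎

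## V. Hardness Results

Unless P = PSPACE, the slack in Theorem 2 must grow polynomially with $n$, even for one window in a known MDP. The reduction stores the transcript of an interactive proof in the elapsed time. It reads the transcript with cycles whose lengths are products of primes, a device from [19].

**Theorem 3.** Fix $c\in(0,1)$. Given a known MDP with $n$ states, a set $B$, and a window of at least $n^{1-c}$ steps, it is PSPACE-hard to approximate within $n^{-c}$ the maximal probability of visiting $B$ in the window. The values of the hard instances are unchanged when the window is relaxed by $n^{1-c}$ at both ends. Conversely, the approximation can always be computed in polynomial space.

*Proof.* For the upper bound, run value iteration with $O(\log T+\log n)$ bits of precision. For hardness, we first use a window of one step.

*Source problem.* Every PSPACE language has a public-coin interactive proof with completeness $1$ and soundness $1/2$ [18]. Encode the verifier's computation with additional prover variables at the end. This gives a 3-CNF formula $\psi(b_1,\dots,b_k)$ whose variables are set in order, each by a player or by a fair coin. The optimal probability of satisfying $\psi$ is either $1$ or at most $1/2$, and it is PSPACE-hard to decide which. By padding, assume that $k$ is large.

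*Encoding.* Let $G=4^k$. Divide the first $2k^2(k+1)$ primes into consecutive groups, the $j$th of size $4kj$. Let $\Pi_j$ be the product of group $j$, and put $\Pi=\prod_j\Pi_j$ and $D_j=\Pi/\Pi_j$. Then $D_j\ge G^2D_{j+1}$ for $j<k$, and $D_k\ge G^2$. Encode an assignment by

$$
t(b)=\sum_jb_jD_j<\Pi .
$$

For a prime $p$ in group $j$, we have $t(b)\equiv b_jD_j$ and $D_j\not\equiv0\pmod p$. Let $p_j$ be the first prime in group $j$. Consider the following tests on an integer $t$:

- For each $p$ in group $j$, test whether $t$ is congruent to $0$ or $D_j$ modulo $\mathrm{lcm}(p,p_j)$.
- For each clause, test whether it holds when $b_j$ is read as $0$ if $p_j\mid t$ and as $1$ otherwise.

There are $C=O(k^3)$ tests, and each depends on $t$ modulo a polynomially bounded number. By the Chinese remainder theorem, $t\in[0,\Pi)$ passes all of them exactly when $t=t(b)$ for a satisfying assignment $b$.

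*The MDP.* A run passes through $k$ gadgets in order. Each takes a fixed number of steps plus a variable *delay*.

The gadget for a player variable $b_j$ is a waiting state, in which the agent may leave or wait. Each wait adds one to the delay and leads to a rejecting sink with probability $1/(D_j\sqrt G)$.

The gadget for a random variable tosses a fair coin. On outcome $0$, the delay is zero. On outcome $1$, there is a forced geometric delay $X_j\in\{0,1,\dots\}$ with stopping probability $\sqrt G/D_j$, followed by a waiting state as above. Note that

$$
\Pr(X_j>D_j)\le e^{-\sqrt G},\qquad \Pr(X_j\le4D_j/G)\le5/\sqrt G .
$$

After the last gadget, a test is chosen uniformly at random. The run enters a deterministic cycle whose length is the modulus of that test. If the total delay is $t$, the entry time is $t+t_{\rm fix}$ for a fixed number $t_{\rm fix}$. Set $T=\Pi-1+t_{\rm fix}$. For $t<\Pi$, the position on the cycle at time $T$ determines the residue of $t$. Let $B$ consist of the positions at which the test passes. Runs with $t\ge\Pi$ are not in $B$ at time $T$.

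*Completeness.* Suppose that the formula game has value $1$. The agent follows an optimal strategy and waits until the delay of gadget $j$ is exactly $b_jD_j$. This fails with probability at most $k(G^{-1/2}+e^{-\sqrt G})$. For large $k$, the value of the MDP is therefore at least $1-1/(6C)$.

*Soundness.* Suppose that the formula game has value at most $1/2$, and fix any policy. Call the passage through gadget $j$ *regular* if it is completed with at most $GD_j$ waits and its forced delay, if there is one, lies in $(4D_j/G,D_j]$. Surviving more than $GD_j$ waits has probability at most $e^{-\sqrt G}$. Hence the probability of completing all gadgets with some irregular passage is at most $7k/\sqrt G$.

Let $t_j$ be the total delay after gadget $j$. Say that $t_j$ *decodes* to $(b_1,\dots,b_j)$ if

$$
\Big|t_j-\sum_{i\le j}b_iD_i\Big|\le2D_j/G .
$$

Distinct prefixes have sums at least $D_j$ apart, so there is at most one such prefix. If all passages are regular and $t_k=t(b)$, then every $t_j$ decodes to the corresponding prefix of $b$. Indeed, the discrepancy is at most $(G+1)\sum_{i>j}D_i\le D_j/(G-1)$.

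Let $Y_0$ be the value of the formula game. If the first $j$ passages are regular and $t_1,\dots,t_j$ decode to successive extensions of one another, let $Y_j$ be the value of the game after the decoded prefix. Otherwise, let $Y_j=0$.

We claim that $(Y_j)$ is a supermartingale. At a player variable, $Y_j\le Y_{j-1}$. At a random variable, let $v_0,v_1$ be the values of the two extensions of the current prefix. Outcome $0$ gives $t_j=t_{j-1}$, whereas a regular passage with outcome $1$ gives $t_j>t_{j-1}+4D_j/G$. The two outcomes therefore cannot decode to the same extension. The conditional mean of $Y_j$ is thus at most $(v_0+v_1)/2=Y_{j-1}$.

It follows that the final delay encodes a satisfying assignment with probability at most $1/2+7k/\sqrt G\le2/3$. Every other run misses $B$ with conditional probability at least $1/C$. The value of the MDP is at most $1-1/(3C)$.

*Widening the window.* Let the MDP have $n_0$ states, and choose a polynomially bounded integer $v\ge(3n_0+13C)^{1/c}$. Precede each state by a deterministic path of $3v-1$ new states outside $B$, so that every original transition takes $3v$ steps. The new MDP has $n=3vn_0$ states, and $B$ can be visited only at multiples of $3v$.

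The window $[3vT-v,\,3vT+v]$ contains only the multiple $3vT$, and so does its relaxation by $v$. The value is therefore unchanged in both cases. Finally, $v\ge n^{1-c}$, and the gap $1/(6C)$ exceeds $2n^{-c}$. ∎

**Remark (a second clock).** Additive slack does not suffice if a global window may run alongside the stage clocks. Take a subset-sum instance with positive integers $a_1,\dots,a_k$ and target $b$. Given a width $w$ and a relaxation $\tau$, put $X=8k(w+\tau)$. In a one-state MDP, let stage $i$ end in either $[X,X+w)$ or $[(a_i+1)X,(a_i+1)X+w)$. Require the total duration to be within $X/4$ of $(k+b)X$. Even after relaxation, the duration is within $X/8$ of $(k+\sum_{i\in I}a_i)X$, where $I$ is the set of stages that use their second window. Thus the task is satisfiable, with or without relaxation, exactly when the subset-sum instance is, and deciding this is NP-hard.

## VI. Conclusion

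We showed that the time product used to enforce probabilistic time-window constraints can be replaced by a table whose size is polylogarithmic in the time bounds. This holds for arbitrary dynamics, given an additive slack that is independent of those bounds. With slack $n^{1-c}$ the problem is PSPACE-hard, and with a second clock it is NP-hard. The polynomials in (7) are large, so the results establish tractability rather than a practical implementation. It remains open to locate the required slack between $n^{1-c}$ and $n^7$, and to handle clocks that are reset exponentially often, as in long holds that may be retried.
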